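# When Does a Random Walk See Every Graphlet?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk-based graphlet estimators use the fact that a subgraph is visible once all but one of its nodes have been queried. We ask how long a simple random walk needs until *every* copy of a graphlet is visible, so that the count is exact. The walk can finish on any of exponentially many sets of queried nodes. We prove that this freedom is worth only a constant factor. Take a connected undirected graph and a graphlet with at least three nodes that occurs in it. The expected time, from the worst start, is within a universal constant of the cover time of one node set chosen in advance. We express this time through the Gaussian free field, with the exact leading constant when the maximal hitting time is of smaller order. The main tool is a minimax inequality for Gaussian vectors. Given the graph and the copies, a near-optimal set can be found in deterministic polynomial time. We also show that reporting the degrees of neighbors shortens a complete random walk crawl of a graph of unknown size by a factor $O(\kappa\log 2\kappa)$, where $\kappa$ is the ratio of the largest to the smallest degree. This order is attained.

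**Additional Key Words and Phrases:** Graphlet count, visible subgraph, random walk, cover time, Gaussian free field

## 1 INTRODUCTION

Online social networks (OSNs) are usually measured by crawling. A query to a node returns its friend list, and a random walk selects the next node to query. Chen and Lui [7] built a graphlet estimator on the observation that $k-1$ lists determine a $k$-node induced subgraph. They call a subgraph *touched* if all its lists have been read, and *visible* if exactly one is missing.

Their estimator uses the subgraphs made visible by the last $k-1$ steps. A crawler that stores its lists can instead count all the copies that have become visible so far. This count only grows, and at some finite time it equals the true count. Our goal is to determine that time.

The question resembles the classical cover time problem, with one difference. A cover time concerns a set of nodes fixed in advance. Here the walk may omit any one node of each copy, and chance decides which. It is not clear that any fixed choice of omitted nodes is nearly as good. On directed networks, no fixed choice need be.

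**Summary of contributions.** All graphs below are connected and undirected, unless stated otherwise, and all times are expectations from the worst start.

- *One fixed set suffices.* For any graphlet with $k\ge3$ nodes that occurs in the graph, the visibility time is within a universal constant of the cover time of the best fixed set. The constant depends on neither the graph nor $k$ (Theorem 4.1). On directed networks the gap can be logarithmic.
- *A Gaussian minimax inequality.* In an expected maximum of pairwise minima, each minimum can be replaced by a deterministic average. The total cost is half the largest standard deviation of a difference within a pair, however many pairs there are (Lemma 4.4).
- *Analytical bound.* When the maximal hitting time is negligible, we obtain the visibility time with its leading constant, and the best fixed set loses a factor of at most $4+o(1)$ (Theorem 5.1).
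- *The value of neighbor degrees.* We compare the two access models of [7] for a complete crawl. Degrees can remove only a coupon collector term, and they save only a constant factor on regular graphs (Theorem 6.1).
- *Algorithm.* A linear program on the full graph finds a near-optimal set and approximates the visibility time within a constant factor (Theorem 7.1).

**Paper organization.** Sections 2 and 3 give related work and background. Section 4 presents the main theorem, and Section 5 its asymptotic form. Section 6 treats the special access model and Section 7 the algorithm. Section 8 concludes. The longer proofs are in the Appendix.

## 2 RELATED WORK

### 2.1 Sampling Methods

Graphlet statistics have been estimated from consecutive walk steps [6, 7], from side steps off the walk [14, 21], and from sampled edges of the walk [2]. These works bound the error of an estimate and do not study when all copies have been seen. Walks that discover the neighbors of visited nodes have been analyzed on power-law random graphs [8, 20], where the aim is to discover nodes.

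### 2.2 Cover Times

The closest results are those of Ding, Lee, and Peres [10]. They proved that the cover time has the order of $|E|$ times the squared expected maximum of the Gaussian free field, and gave a deterministic constant-factor approximation. Zhai [23], following Ding [9] and using a domination also found by Lupu [18], obtained the leading constant when hitting times are negligible. Our Lemma 4.3 adapts their arguments from nodes to pairs of nodes. For regular expanders, Hartung and Klippel [15] estimate the probability of avoiding one set of bounded size.

These results do not compare hitting every pair in a family with covering a fixed set. That comparison is the main new step here, and we know of no earlier version of it or of Lemma 4.4. Gordon's min-max inequality [12] is of a different kind, since it compares two processes. Section 7 combines generic chaining [22] with the filtering method of Lin and Vitter [17]. Borst et al. [3] treat chaining on a fixed set as a convex program.

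## 3 PRELIMINARIES

### 3.1 Notations and Definitions

Let $G=(V,E)$ be a connected simple graph with $N\ge3$ nodes and $m$ edges. Node $v$ has degree $d_v$ and stationary probability $\pi(v)=d_v/2m$. We write $\lesssim$ and $\asymp$ for bounds up to universal constants, and $x_+=\max(x,0)$.

**Targets.** A *target family* $\mathcal T$ is a nonempty family of node sets, each of size at least two. It is *admissible* if some target has at least three nodes, or if $\mathcal T=E$. The main example is the family of node sets of the induced copies of a graphlet with $k\ge3$ nodes.

**Guards.** A set $S\subseteq V$ is a *guard* if it misses at most one node of each target. Let $\mathcal P$ be the list of pairs of distinct nodes that lie in a common target. Then $S$ is a guard exactly when it meets every pair in $\mathcal P$.

**Problem definition.** Run a simple random walk, and call its visited nodes touched. Let $T_{\rm vis}$ be the first time the touched nodes form a guard. At this time every target has become touched or visible. Let $T_S$ be the first time all of $S$ is touched. Define
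$$t_{\rm vis}=\max_x\mathbb E_xT_{\rm vis},\qquad t_{\rm cov}(S)=\max_x\mathbb E_xT_S,\qquad t_{\rm grd}=\min_{S\text{ guard}}t_{\rm cov}(S).$$
Since $T_{\rm vis}=\min_{S\text{ guard}}T_S$, we have $t_{\rm vis}\le t_{\rm grd}$. We also put $H_o=t_{\rm cov}(\{o\})$ and $t_{\rm hit}=\max_oH_o$.

### 3.2 Random Walk on Graphs

Fix a root $o$. The *Gaussian free field* $\eta$ has $\eta_o=0$ and density proportional to $\exp\big(-\frac12\sum_{uv\in E}(\eta_u-\eta_v)^2\big)$. Its covariances are nonnegative, and $\mathbb E(\eta_u-\eta_v)^2$ is the effective resistance $R(u,v)$. Let $R_*=\max_{u,v} R(u,v)$. The commute time identity gives $mR_*\le t_{\rm hit}$. We write
$$W=\max_{(u,v)\in\mathcal P}\min(\eta_u,\eta_v),\qquad w(S)=\mathbb E\max_{v\in S}|\eta_v|.$$

Giving the walk independent exponential holding times of mean one changes none of the expected times above. The *local time* at $v$ is the time spent at $v$ divided by $d_v$. Start at $o$, and let $\tau(t)$ be the moment when the local time at $o$ reaches $t>0$. Let $\ell_t(v)$ be the local time at $v$ at that moment. Then $\mathbb E\tau(t)=2mt$.

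**Theorem 3.1.** *Let $\eta$ be independent of the walk.*

*(a) [11] The fields $\big(\ell_t(v)+\frac12\eta_v^2\big)_v$ and $\big(\frac12(\eta_v+\sqrt{2t})^2\big)_v$ have the same law.*

*(b) [23, Theorem 3.1; 18] The field $\big(\sqrt{2\ell_t(v)}\big)_v$ is stochastically dominated by $\big((\eta_v+\sqrt{2t})_+\big)_v$.*

### 3.3 Gaussian Tools

We use four standard facts.

- **(F1)** Let $F$ be formed by maxima and minima from jointly Gaussian variables of variance at most $\sigma^2$. Then $\operatorname{Var}F\le\sigma^2$, every median of $F$ is within $\sigma$ of $\mathbb EF$, and $\Pr[F\ge\mathbb EF+s]\le e^{-s^2/2\sigma^2}$ for $s\ge0$ [4].
- **(F2)** Conditioning a Gaussian vector on a convex set of positive probability does not increase the variance of any linear functional (Brascamp–Lieb [5]).
- **(F3)** If signs $s_v\in\{\pm1\}$ have law proportional to $\exp(\sum J_{uv}s_us_v)$ with all $J_{uv}\ge0$, then $\mathbb Es_us_v\ge0$ (Griffiths [13]).
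- **(F4)** Two jointly Gaussian variables with nonnegative covariance satisfy $\Pr[X\ge a,Y\ge b]\ge\Pr[X\ge a]\Pr[Y\ge b]$ (Slepian). Of two centered Gaussian vectors, one whose increments all have larger variance has the larger expected maximum (Sudakov–Fernique). See [16].

## 4 ANALYTICAL FRAMEWORK

### 4.1 Basic Idea

Our main result is the following.

**Theorem 4.1.** *Let $\mathcal T$ be an admissible target family in a connected undirected graph, and let $o$ minimize $H_o$. Then*
$$t_{\rm vis}\;\asymp\;t_{\rm grd}\;\asymp\;H_o+m\,\mathbb E W_+^2 .$$

Roughly, a pair stays untouched for a long time when the field is high at both of its nodes, so $W$ governs $t_{\rm vis}$. In the same way, $w(S)$ governs $t_{\rm cov}(S)$. The difficulty is that the minimum in $W$ selects a node *after* seeing the field, while a guard must select it beforehand. We first replace each minimum by a deterministic average of the two nodes. We then round each average to its heavier node.

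**Example (directed networks).** Take nodes $a_i,b_i,c_i$ for $i\in\mathbb Z_j$, with $j\ge3$. Draw arcs from $a_i$ to $b_i$ and $c_i$, and from both of these to $a_{i+1}$. The targets are the out-stars $\{a_i,b_i,c_i\}$, and the walk follows a uniform out-arc. One lap makes every target visible, so $t_{\rm vis}\le2j$.

A guard contains one of $b_i,c_i$ for each $i$. Each lap touches these $j$ nodes independently with probability $1/2$. The maximum of $j$ such geometric waiting times has mean at least $\log_2j$, so $t_{\rm grd}\ge2j(\log_2j-1)$. Theorem 4.1 therefore fails for directed networks.

**Example (admissibility).** Join the centers of two equal stars, and let the joining edge be the only target. Then $t_{\rm vis}=1$ but $t_{\rm grd}\asymp N$.

### 4.2 From the Walk to the Field

Admissibility is used only to find a root that is quickly reached from everywhere.

**Lemma 4.2.** *If $\mathcal T$ is admissible, then $\min_oH_o\le768\,t_{\rm vis}$.*

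In the next lemma, $\mathcal P$ is any nonempty list of pairs $(u,v)$, where $u=v$ is allowed. Let $t(\mathcal P)$ be the expected time, from the worst start, until each pair has a touched node. Both $t_{\rm vis}$ and $t_{\rm cov}(S)$ have this form.

**Lemma 4.3.** *For every root $o$:*

*(a) $m\,\mathbb EW_+^2\le t(\mathcal P)+H_o$.*

*(b) $\big|\sqrt{t(\mathcal P)}-\sqrt m\,\mathbb EW\big|\le6\sqrt{t_{\rm hit}}$.*

*(c) $t_{\rm cov}(S)\le H_o+96\,m\,w(S)^2$ for every $S\ni o$.*

### 4.3 From the Field to a Fixed Guard

A *weighting* $\lambda$ assigns to each pair $p=(u,v)$ two nonnegative numbers $\lambda_{p,u},\lambda_{p,v}$ with sum one. For a vector $Y$, write $Y(\lambda_p)=\lambda_{p,u}Y_u+\lambda_{p,v}Y_v$. This average is never below $\min(Y_u,Y_v)$. The next lemma is an approximate converse.

**Lemma 4.4 (Gaussian minimax).** *Let $Y$ be a Gaussian vector with arbitrary mean. Let $\mathcal P$ be a finite nonempty list of pairs with $\operatorname{Var}(Y_u-Y_v)\le D^2$ on each pair. Then some deterministic weighting $\lambda$ satisfies*
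$$\mathbb E\max_{p\in\mathcal P}Y(\lambda_p)\;\le\;\mathbb E\max_{(u,v)\in\mathcal P}\min(Y_u,Y_v)+\frac D2 .$$

Rounding would fail for a general Gaussian vector, because the two terms of an average could cancel. The free field prevents this.

**Lemma 4.5.** *Given a weighting $\mu$, let $S$ consist of $o$ and one node of weight at least $1/2$ from each pair. Then $w(S)\le2\,\mathbb E\max_p|\eta(\mu_p)|$.*

The error $D/2$ can be much larger than the scale we need. We remove it by applying Lemma 4.4 to a shifted and standardized field.

**Lemma 4.6.** *For every target family and every root $o$, some guard $S\ni o$ satisfies $w(S)^2\lesssim\mathbb EW_+^2$.*

*Proof of Theorem 4.1.* Take $S$ from Lemma 4.6. Apply Lemma 4.3(c), Lemma 4.6, Lemma 4.3(a), and Lemma 4.2, in this order:
$$t_{\rm vis}\le t_{\rm grd}\le H_o+96\,m\,w(S)^2\lesssim H_o+m\,\mathbb EW_+^2\le t_{\rm vis}+2H_o\lesssim t_{\rm vis}.\tag{1}$$
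All of these quantities are therefore comparable. ∎

## 5 ANALYTICAL BOUND

The constant in (1) is large, and we have not optimized it. It becomes small when no single node is hard to reach.

**Theorem 5.1.** *For every target family in a connected undirected graph,*
$$\big|\sqrt{t_{\rm vis}}-\sqrt m\,\mathbb EW\big|\le6\sqrt{t_{\rm hit}},\qquad \sqrt{t_{\rm grd}}\le2\sqrt{t_{\rm vis}}+21\sqrt{t_{\rm hit}} .$$
*In particular, if $t_{\rm hit}=o(t_{\rm vis})$, then $t_{\rm vis}=(1+o(1))\,m(\mathbb EW)^2$ and $t_{\rm grd}\le(4+o(1))\,t_{\rm vis}$.*

**Remark.** For general target families, the factor 4 cannot be replaced by a number below 2. In $K_N$, take $N/3$ disjoint triples as targets. A given pair is missed for $n$ steps with probability at most $(1-\frac2{N-1})^n$. There are $N$ pairs, so $t_{\rm vis}\le(\frac12+o(1))N\ln N$. Every guard has at least $2N/3$ nodes, so $t_{\rm grd}=(1+o(1))N\ln N$. Finally, $t_{\rm hit}=N-1$, which is $o(t_{\rm vis})$ by Theorem 4.1.

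## 6 THE SPECIAL ACCESS MODEL

Chen and Lui [7] distinguish two kinds of API. In the *general* model, a query returns the IDs of the neighbors. In the *special* model, it also returns their degrees. Consider a crawler that follows the walk and stores all answers. It knows that $G$ is connected, but knows neither $N$ nor $m$. When do its answers determine $G$?

**Observation 1.** *In the general model, this happens exactly at time $T_V$. In the special model, it happens exactly at time $T_{\rm vis}$ for the family $\mathcal T=E$.*

In the general model, a new leaf could be attached to any untouched node without changing an answer. Once all listed nodes are touched, connectivity shows that nothing is missing.

In the special model, an edge with two untouched ends could be subdivided without changing an answer. Once there is no such edge, the reported degree of each listed node equals its number of known edges. Connectivity again shows that nothing is missing.

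Let $t_{\rm all}$ denote $t_{\rm vis}$ for $\mathcal T=E$. Let $t_{\rm iid}$ be the expected number of independent samples from $\pi$ needed to collect all nodes. This number depends only on the degree sequence.

**Theorem 6.1.** *For every connected undirected graph with $N\ge3$ and $\kappa=d_{\max}/d_{\min}$,*
$$t_{\rm cov}(V)\asymp t_{\rm all}+t_{\rm iid},\qquad t_{\rm cov}(V)\lesssim\kappa\ln(2\kappa)\,t_{\rm all}.$$

Thus neighbor degrees save more than a constant factor only when the cover time has the order of $t_{\rm iid}$. On regular graphs they never do. The second bound is attained by stars, where $t_{\rm all}=1$, $\kappa=N-1$, and $t_{\rm cov}(V)\asymp N\ln N$.

## 7 COMPUTING A GUARD

We now assume that $G$ and $\mathcal P$ are given, as they are for the operator of an OSN. For a graphlet of fixed size, $\mathcal P$ can be listed in polynomial time. Let $\rho=\sqrt R$, and let $J\ge1$ be the least integer with $2^{2^J}\ge N$.

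**ALGORITHM 1: A near-optimal guard**

1. Choose $o$ minimizing $H_o$.
2. Minimize $z$ over $a_v\in[0,1]$ and $x_{j,v,u},\,y_{j,u}\ge0$, for $1\le j\le J$ and $u,v\in V$, subject to
$$a_o=1,\qquad a_u+a_v\ge1\quad\text{for }(u,v)\in\mathcal P,$$
$$\sum_ux_{j,v,u}=a_v,\qquad x_{j,v,u}\le y_{j,u},\qquad\sum_uy_{j,u}\le2^{2^j},$$
$$a_v\,\rho(v,o)+\sum_j2^{j/2}\sum_ux_{j,v,u}\,\rho(v,u)\le z\quad\text{for }v\in V.$$
3. Return $S=\{v:a_v\ge1/2\}$ and $\hat t=H_o+mz^2$.

**Theorem 7.1.** *For an admissible family, Algorithm 1 returns a guard $S$ with $t_{\rm cov}(S)\asymp\hat t\asymp t_{\rm vis}$. With its irrational coefficients rounded within a factor of two, it keeps this guarantee and runs in deterministic polynomial time.*

## 8 CONCLUSION

On an undirected network, making every copy of a graphlet visible takes as long, up to a universal constant, as covering one well-chosen set. The Gaussian free field gives this time, and a linear program gives the set. We leave open the best constant in the regime $t_{\rm hit}=o(t_{\rm vis})$, which lies between 2 and 4.

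## APPENDIX A: PROOF OF THEOREMS AND LEMMAS

### A.1 Proof of Lemma 4.2

We work in discrete time. Put $t=t_{\rm vis}$, and note that $t\ge1$. Write $T_y$ for the hitting time of $y$. From every start, $\Pr[T_{\rm vis}\le4t]\ge3/4$.

Suppose a target contains three nodes $a,b,c$. Two of them are touched by time $T_{\rm vis}$. Hence, for every $x$,
$$\sum_{y\in\{a,b,c\}}\Pr\nolimits_x[T_y\le4t]\ge3/2 .$$
At least two terms are then at least $1/4$. Write $x\to y$ for such terms.

Each of $a,b,c$ has an arrow to another of the three. Choose one such arrow for each. The resulting map on three points has no fixed point, so it has a single cycle. Let $o$ lie on that cycle. Every node of $G$ reaches $o$ by at most three arrows. The strong Markov property gives $\Pr_x[T_o\le12t]\ge1/64$ for all $x$, and so $H_o\le768t$.

Now suppose $\mathcal T=E$, and let $o$ have maximum degree $d$. If $o$ is untouched at time $T_{\rm vis}$, then all $d$ of its neighbors are touched. The step after the first visit to each neighbor goes to $o$ with conditional probability at least $1/d$. Therefore $\Pr_x[T_o>T_{\rm vis}+1]\le(1-1/d)^d\le1/e$. It follows that $\Pr_x[T_o\le4t+1]\ge3/4-1/e>1/3$ for all $x$, and $H_o\le15t$. ∎

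### A.2 Proof of Lemma 4.3

Start the continuous-time walk at $o$. Let $T$ be the first time each pair has a touched node, and let $\Lambda$ be the local time at $o$ at time $T$. Let $\Theta$ be the mean of the first time $s\ge T$ at which the walk is at $o$. The strong Markov property gives $|\Theta-t(\mathcal P)|\le H_o$. The occupation identity [1, Proposition 2.3] gives $d_o\mathbb E\Lambda=\pi(o)\Theta$, that is, $\Theta=m\,\mathbb E(2\Lambda)$.

We claim that for every $h>0$,
$$\Pr[W\ge h]\;\le\;\Pr[\sqrt{2\Lambda}\ge h]\;\le\;2\Pr\big[W\ge h-2\sqrt{R_*}\big].\tag{2}$$
Put $t=h^2/2$. Up to a null set, the middle event says that $\ell_t$ vanishes on both nodes of some pair. This event is decreasing in $\ell_t$. By Theorem 3.1(b), its probability is at least the probability that $\eta\le-h$ on both nodes of some pair. The symmetry of $\eta$ gives the left inequality.

For the right inequality, select an untouched pair as a function of the walk. By Chebyshev's inequality, the independent field has $|\eta|\le2\sqrt{R_*}$ on both of its nodes with probability at least $1/2$. In that case $\ell_t+\eta^2/2\le2R_*$ on both nodes. By Theorem 3.1(a), some pair has this property with the same probability as some pair has $|\eta+h|\le2\sqrt{R_*}$ on both nodes. By symmetry, this is at most $\Pr[W\ge h-2\sqrt{R_*}]$.

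*(a)* Integrating the left inequality of (2) gives $m\,\mathbb EW_+^2\le\Theta\le t(\mathcal P)+H_o$.

*(b)* Let $M=\mathbb EW$. By (2) and (F1), for $s>0$,
$$\Pr\big[\sqrt{2\Lambda}\ge M_++2\sqrt{R_*}+s\big]\le2e^{-s^2/2R_*}.$$
So the excess $(\sqrt{2\Lambda}-M_+-2\sqrt{R_*})_+$ has second moment at most $4R_*$. Together with the bound in (a), this yields
$$M_+\le\sqrt{\Theta/m}\le M_++4\sqrt{R_*}.$$
A single pair gives $M\ge-\frac12\sqrt{R_*}$. Since $mR_*\le t_{\rm hit}$ and $|\sqrt\Theta-\sqrt{t(\mathcal P)}|\le\sqrt{t_{\rm hit}}$, part (b) follows.

*(c)* Assume $w=w(S)>0$, since otherwise $S=\{o\}$. Put $t=32w^2$, and let $\theta$ be the probability that $S$ is not covered at time $\tau(t)$. By Markov's inequality, $\max_S|\eta|<4w$ with probability at least $3/4$. Independence and Theorem 3.1(a) give
$$\tfrac34\theta\le\Pr\Big[\min_S(\ell_t+\tfrac12\eta^2)<8w^2\Big]=\Pr\Big[\min_S|\eta+8w|<4w\Big]\le\tfrac14 .$$
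Thus $\theta\le1/3$. The pieces of the walk between the times $0,\tau(t),\tau(2t),\dots$ are independent and identically distributed, with mean length $64mw^2$. On average, at most $3/2$ pieces are needed until one of them covers $S$. Wald's identity gives $\mathbb E_oT_S\le96mw^2$. Any other start adds at most $H_o$. ∎

### A.3 Proof of Lemma 4.4

For $p=(u,v)$, put $\Delta_p=Y_u-Y_v$, and identify $\lambda_p$ with $\lambda_{p,u}\in[0,1]$. Then $Y(\lambda_p)=Y_v+\lambda_p\Delta_p$. To break ties, take standard normal variables $\xi_p$, independent of each other and of $Y$. For $\varepsilon\ge0$, set
$$\Psi_\varepsilon(\lambda)=\mathbb E\max_p\big(Y(\lambda_p)+\varepsilon\xi_p\big).$$

Fix $\varepsilon>0$, and let $\lambda$ minimize this continuous function over $[0,1]^{\mathcal P}$. The maximizing pair $p^*$ is almost surely unique, and each event $\{p^*=p\}$ has positive probability. By dominated convergence,
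$$\frac{\partial\Psi_\varepsilon}{\partial\lambda_p}=\Pr[p^*=p]\;b_p,\qquad\text{where } b_p=\mathbb E[\Delta_p\mid p^*=p].$$
By minimality, $b_p>0$ forces $\lambda_p=0$, and $b_p<0$ forces $\lambda_p=1$. In these two cases, and also when $b_p=0$,
$$\begin{aligned}Y(\lambda_p)-\min(Y_u,Y_v)&=\lambda_p(\Delta_p)_++(1-\lambda_p)(-\Delta_p)_+\\&\le\lambda_p(\Delta_p-b_p)_++(1-\lambda_p)(b_p-\Delta_p)_+ .\end{aligned}$$

Given $p^*=p$, the variable $\Delta_p-b_p$ is centered. The last line therefore has conditional mean $\frac12\mathbb E\big[|\Delta_p-b_p|\bigm|p^*=p\big]$. The event $\{p^*=p\}$ is defined by linear inequalities in $(Y,\xi)$, so it is convex. By (F2), the conditional mean is at most $D/2$.

Averaging over $p^*$, and using Jensen's inequality for the first step, we obtain
$$\Psi_0(\lambda)\le\Psi_\varepsilon(\lambda)\le\mathbb E\max_{(u,v)}\min(Y_u,Y_v)+\frac D2+\varepsilon\,\mathbb E\max_p\xi_p .$$
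Let $\varepsilon\to0$. Any minimizer of $\Psi_0$ then satisfies the claim. ∎

### A.4 Proof of Lemma 4.5

Assume $S\ne\{o\}$, and condition on $(|\eta_v|)_{v\in V}$. The signs $s_v$ of the values $\eta_v$, for $v\ne o$, then have law proportional to
$$\exp\Big(\sum_{uv\in E,\ u,v\neq o}|\eta_u||\eta_v|s_us_v\Big).$$
This Ising description is well known; see [19].

Let $v$ maximize $|\eta_v|$ over $S\setminus\{o\}$. Let $p$ be a pair from which $v$ was chosen, and let $u$ be its other node. Both are fixed by the conditioning. By (F3), $s_v\eta_u$ has nonnegative conditional mean; it is zero if $u=o$. Hence $s_v\,\eta(\mu_p)$ has conditional mean at least $\frac12|\eta_v|$. Since $s_v\,\eta(\mu_p)\le\max_{p'}|\eta(\mu_{p'})|$, taking expectations proves the lemma. ∎

### A.5 Proof of Lemma 4.6

Let $\mathcal P'$ consist of the pairs that avoid $o$. If there are none, take $S=\{o\}$. Otherwise $\mathbb EW_+^2>0$.

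Let $q$ be the probability that a standard normal variable exceeds 4, and define $h>0$ by $h^2=2\,\mathbb EW_+^2/q^2$. Markov's inequality gives $\Pr[W\ge h]\le q^2/2$. For $v\ne o$, put $\sigma_v^2=\operatorname{Var}\eta_v$, and set
$$Y_v=\frac{\eta_v-\sqrt2\,h}{\sigma_v},\qquad F=\max_{(u,v)\in\mathcal P'}\min(Y_u,Y_v).$$

*Step 1: $\mathbb EF\le-3$.* On the event $F\ge-4$, select a pair on which $\eta_x\ge\sqrt2h-4\sigma_x$ at both nodes $x$. Let $\eta'$ be an independent copy of $\eta$. By (F4), with conditional probability at least $q^2$ we have $\eta'_x\ge4\sigma_x$ at both nodes. In that case $(\eta+\eta')/\sqrt2\ge h$ on the pair.

The field $(\eta+\eta')/\sqrt2$ has the law of $\eta$, so $q^2\Pr[F\ge-4]\le q^2/2$. Thus $F$ has a median of at most $-4$. Each $Y_v$ has variance one, and (F1) gives $\mathbb EF\le-3$.

*Step 2: fix the weights.* Apply Lemma 4.4 to $Y$ and $\mathcal P'$, with $D=2$. It gives a weighting $\lambda$ for which $Z=\max_pY(\lambda_p)$ has mean at most $-2$. By (F1), $\Pr[Z\ge0]\le e^{-2}$.

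Define a weighting $\mu$ by taking $\mu_{p,v}$ proportional to $\lambda_{p,v}/\sigma_v$. Then $Y(\lambda_p)<0$ exactly when $\eta(\mu_p)<\sqrt2h$. By symmetry, $Q=\max_{p\in\mathcal P'}|\eta(\mu_p)|$ satisfies
$$\Pr[Q\ge\sqrt2h]\le2e^{-2}<0.3 .$$

*Step 3: round.* A centered normal variable exceeds its standard deviation in absolute value with probability greater than $0.3$. So each $\eta(\mu_p)$ has standard deviation at most $\sqrt2h$. The median of $Q$ is also at most $\sqrt2h$, and (F1) gives $\mathbb EQ\le2\sqrt2h$.

Lemma 4.5, applied to $\mathcal P'$, gives a set $S\ni o$ with $w(S)\le4\sqrt2h$. It meets every pair of $\mathcal P$, so it is a guard, and $w(S)^2\le64q^{-2}\,\mathbb EW_+^2$. ∎

### A.6 Proof of Theorem 5.1

The first inequality is Lemma 4.3(b).

For the second, apply Lemma 4.4 to $\eta$ with $D=\sqrt{R_*}$. It gives a weighting $\lambda$ such that $Z=\max_p\eta(\lambda_p)$ has mean at most $\mathbb EW+\frac12\sqrt{R_*}$. The variable $Z'=\max_p(-\eta(\lambda_p))$ has the same law as $Z$, and both have variance at most $R_*$. Hence
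$$\mathbb E\max_p|\eta(\lambda_p)|=\mathbb EZ+\tfrac12\mathbb E|Z-Z'|\le\mathbb EW+\tfrac32\sqrt{R_*}.$$
Lemma 4.5 gives a guard $S$ with $w(S)\le2\,\mathbb EW+3\sqrt{R_*}$. Apply Lemma 4.3(b) to the pairs $(v,v)$ with $v\in S$, and then use the first inequality:
$$\sqrt{t_{\rm cov}(S)}\le\sqrt m\,w(S)+6\sqrt{t_{\rm hit}}\le2\sqrt m\,\mathbb EW+9\sqrt{t_{\rm hit}}\le2\sqrt{t_{\rm vis}}+21\sqrt{t_{\rm hit}}.\qquad∎$$

### A.7 Proof of Theorem 6.1

Let $\zeta_v,\zeta'_v$ be independent standard normal variables. Put $\chi_v=\zeta_v/\sqrt{d_v}$ and $\omega=\mathbb E\max_v|\chi_v|$.

Let the independent samples from $\pi$ arrive as a Poisson process of rate one. The first arrival times of the nodes are then independent exponentials with means $2m/d_v$. Therefore
$$t_{\rm iid}=m\,\mathbb E\max_v\frac{\zeta_v^2+\zeta_v'^2}{d_v}\asymp m\,\mathbb E\max_v\chi_v^2\asymp m\,\omega^2 .$$
The last step uses (F1) and $1/d_{\min}\lesssim\omega^2$.

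*Upper bound.* By (1), there are a root $o$ and a vertex cover $S\ni o$ with $H_o+m\,w(S)^2\lesssim t_{\rm all}$. No edge joins two nodes outside $S$. Given $\eta$ on $S$, the remaining values are therefore independent. Each $\eta_v$ is normal, with variance $1/d_v$ and mean equal to the average over the neighbors of $v$. Hence $w(V)\le w(S)+\omega$, and Lemma 4.3(c) gives $t_{\rm cov}(V)\lesssim t_{\rm all}+t_{\rm iid}$.

*Lower bound.* Clearly $t_{\rm cov}(V)\ge t_{\rm all}$. For $u\ne v$, we have $R(u,v)\ge\max(1/d_u,1/d_v)\ge\frac12\mathbb E(\chi_u-\chi_v)^2$. By (F4), $\mathbb E\max\chi\le\sqrt2\,\mathbb E\max\eta$.

Fix distinct nodes $u,v$. We have $\max|\chi|\le\max\chi-\min\chi+|\chi_u|$ and $\mathbb E|\chi_u|\le\mathbb E|\chi_u-\chi_v|\le2\,\mathbb E\max\chi$. So $\omega\le4\,\mathbb E\max\chi$. Lemma 4.3(a), applied to all pairs $(x,x)$, now gives
$$t_{\rm iid}\lesssim m(\mathbb E\max\eta)^2\le2\,t_{\rm cov}(V).$$

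*The degree ratio.* Every vertex cover has at least $m/d_{\max}\ge N/2\kappa$ nodes. Together with $t_{\rm all}\ge1$, this shows that $t_{\rm all}\ge m/(2d_{\max})$.

Distinct nodes satisfy $R\ge1/d_{\max}$, so (F4) gives $w(S)^2\gtrsim\ln|S|/d_{\max}$ for the cover $S$ above. Thus $t_{\rm all}\gtrsim(m/d_{\max})(1+\ln|S|)$. Since $N\le2\kappa|S|$,
$$t_{\rm iid}\le\frac{2m}{d_{\min}}(1+\ln N)\lesssim\kappa\ln(2\kappa)\,\frac m{d_{\max}}(1+\ln|S|)\lesssim\kappa\ln(2\kappa)\,t_{\rm all}.\qquad∎$$

### A.8 Proof of Theorem 7.1

For $S\ni o$, define
$$\gamma(S)=\min\ \max_{v\in S}\sum_{j\ge0}2^{j/2}\rho(v,U_j),$$
where the minimum is over sequences of nonempty sets $U_j\subseteq V$ with $U_0=\{o\}$ and $|U_j|\le2^{2^j}$.

The generic chaining bound and the majorizing measure theorem [22, Chapter 2] give $\gamma(S)\asymp w(S)$. Here $\eta_o=0$ implies $w(S)\asymp\mathbb E\max_S\eta$. The chaining bound allows nets outside $S$, and prescribing $U_0=\{o\}$ at most doubles the value.

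Let $z$ be the optimum of the linear program. Any guard $S'\ni o$ with an optimal sequence $(U_j)$ gives a feasible point. Take $a$ and $y_{j,\cdot}$ to be the indicators of $S'$ and $U_j$, and assign each $v\in S'$ to a nearest point of $U_j$. So $z\le\gamma(S')$. Taking the guard from (1) gives $\hat t\lesssim t_{\rm vis}$.

The returned set $S$ is a guard containing $o$, because $a_u+a_v\ge1$ on every pair. We claim that $\gamma(S)\le12z$.

For $v\in S$, put $c_{j,v}=\sum_ux_{j,v,u}\rho(v,u)$, and consider the closed ball of radius $4c_{j,v}$ about $v$. By Markov's inequality, the $x_{j,v,\cdot}$-mass outside this ball is at most $1/4$. The total mass is $a_v\ge1/2$, so the ball has $y_{j,\cdot}$-mass at least $1/4$.

For each $j$, scan $S$ in increasing order of $c_{j,v}$. Keep a node if its ball is disjoint from the balls already kept, and let $U_{j+1}$ be the set of kept nodes. Then $|U_{j+1}|\le4\cdot2^{2^j}\le2^{2^{j+1}}$, and $\rho(v,U_{j+1})\le8c_{j,v}$ for every $v\in S$. Complete the sequence by $U_0=U_1=\{o\}$ and $U_j=V$ for $j\ge J+2$. For $v\in S$,
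$$\sum_{j\ge0}2^{j/2}\rho(v,U_j)\le(1+\sqrt2)\rho(v,o)+8\sqrt2\sum_{j=1}^J2^{j/2}c_{j,v}\le12z .$$
This proves the claim. By Lemma 4.3(c),
$$t_{\rm vis}\le t_{\rm cov}(S)\lesssim H_o+mz^2=\hat t\lesssim t_{\rm vis}.$$

Hitting times and resistances solve rational linear systems, and the program has $O(N^2J)$ variables. Irrational coefficients occur only in the last constraint. Rounding each within a factor of two changes only the constants above. ∎
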